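# The Cost of One False Merge: Sharp Exponents for Random-Order Constraint Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An entity-resolution system that prunes by transitivity never asks a question whose answer follows from earlier answers, so one oracle error can corrupt many decisions. Gui and Shen (2026) reduced the first-order risk of random-order pruning to a tree statistic and one unknown function: the mean damage $g(m,n)$ of a wrong "same" answer between entities with $m$ and $n$ records. They placed $g(s,s)$ between a constant and $13s$, and conjectured that it has order $s^{2/3}$. We determine $g(m,n)$ up to absolute constants for all $m\ge n\ge1$. For equal sizes it has order $\sqrt s$, which refutes the conjecture. Equal sizes are not the worst case: for a given $m$, the damage peaks at order $m^{8/15}$ when the sizes differ by about $m^{14/15}$. We also refute their other conjecture, on Horn rules. With two premises per rule, a false positive that implies just one other false fact can corrupt a constant fraction of all facts on average.

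## 1 INTRODUCTION

Transitivity lets an entity-resolution system skip most of its pairwise questions (Wang et al., 2013). It also lets a wrong merge cause wrong splits. Suppose that records $u$ and $u'$ describe one entity and $v$ describes another. A wrong "same" for $u,v$, followed by a correct "different" for $u',v$, separates $u$ from $u'$ without a query. With large entities, this mechanism can cut an entity into two large parts.

Gui and Shen (2026) measure such effects by *single-error damage*: the expected number of wrong final decisions when exactly one potential answer is wrong. For clusters of sizes $s_1,\dots,s_K$ and a uniformly random query order, their decomposition theorem gives the risk

$$
R=\varepsilon_w\sum_i \mathbb E\,W(\mathrm{MST}_{s_i})+\varepsilon_x\sum_{i<j}s_is_j\,g(s_i,s_j)+O(\varepsilon^2). \tag{1}
$$

Here errors are independent, with rate $\varepsilon_w$ within clusters and $\varepsilon_x$ across clusters, and $\varepsilon=\max(\varepsilon_w,\varepsilon_x)\to0$ on a fixed instance. The term $\mathbb E\,W(\mathrm{MST}_s)$ is the expected sum of pairwise distances in a random minimum spanning tree, and has order $s^{7/3}$. The order of the false-merge damage $g$ was left open.

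We prove the following results.

- **The false-merge law for all cluster sizes.** We give matching upper and lower bounds on $g(m,n)$, with no logarithmic loss (Theorem 3). This determines the order of every first-order term in (1).
- **A square-root law for equal sizes.** We obtain $g(s,s)=\Theta(\sqrt s)$. The previous bounds were $\frac{s-1}{2s-1}\le g(s,s)\le13s$, and the conjectured order was $s^{2/3}$ (Corollary 4).
- **Linear damage for Horn rules.** The damage of a false positive is not bounded by any function of the number of false facts it implies. This disproves the conjectured body-size law for every body size of at least two (Theorem 5).

Appendix A contains all proofs.

## 2 RELATED WORK

**Constraint pruning with noisy answers.** The model, the decomposition (1) and both conjectures are due to Gui and Shen (2026). They also describe when a false pair is queried and what the final partition looks like. Our Lemmas 1 and 2 build on that description. Work on clustering with faulty oracles usually adds queries to correct errors (Mazumdar and Saha, 2017; DePavia et al., 2023), whereas the decoder studied here never revisits an answer.

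**Random graphs with forbidden merges.** The closest probabilistic model is the random graph process on $N$ vertices in which $k$ marked vertices must stay in different components. Logan, Molloy and Prałat (2018) and Addario-Berry and Barrett (2022) locate its phase transition at $k\approx N^{1/3}$. Two of our tools appear in the former paper: a Pólya urn with varying increments, and the time at which a marked vertex meets the giant component. Following the giant along a geometric sequence of times is a method of Addario-Berry, Broutin and Reed (2009). In our problem, two random graphs generate each other's constraints. The expected damage also comes from events of polynomially small probability, which results holding with high probability do not control.

**Expanders.** The Horn example combines two familiar arguments. Expansion forces solutions to be far apart, as in expander codes (Sipser and Spielman, 1996). The edge boundary cannot grow in two-neighbor bootstrap percolation on a 4-regular graph, which is the folklore perimeter argument.

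## 3 SETTING AND URN REPRESENTATION

We write $f\lesssim h$ if $f\le Ch$ for an absolute constant $C$, and $f\asymp h$ if also $h\lesssim f$.

**Pipeline and damage.** The pipeline starts with singleton blocks and scans all pairs of records. It skips a pair that lies in one block, or in two blocks separated by a constraint. Otherwise it queries the pair. "Same" merges the two blocks, and "different" puts a constraint between them. Merged blocks inherit constraints. The loss is the number of pairs that the final partition classifies wrongly.

Take true clusters $A$ and $B$ of sizes $N$ and $M$, and fix $u\in A$ and $v\in B$. The pair $e=\{u,v\}$ is answered "same", and all other answers are correct. Then $g(N,M)$ is the mean loss under a uniformly random order. We generate this order by giving each pair an independent exponential arrival time of mean one.

**Components.** Let $C_A(t)$ be the component of $u$ in the graph of pairs inside $A$ that have arrived by time $t$, and let $S_A(t)=|C_A(t)|$. At a jump time, $C_A$ absorbs another component, which we call a *piece*. Write $\Delta_A(t)$ for its size and $r_A(t)=\Delta_A(t)/S_A(t)$. Let $\mathcal P_A$ be the σ-field generated by the partitions of $A$ into components at all times. Define the same objects for $B$ and $v$. The fields $\mathcal P_A$ and $\mathcal P_B$ are independent.

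**The planted run.** In the *planted run*, $e$ is processed at time zero. Let $X(t)$ be the block containing $u$ and $v$, and put

$$
a(t)=|X(t)\cap A|,\qquad b(t)=|X(t)\cap B|,\qquad Z_A(t)=\frac{a(t)}{S_A(t)},\qquad Z_B(t)=\frac{b(t)}{S_B(t)}.
$$

Write $a,b$ for the final values and $D$ for the loss. A piece absorbed by $C_A$ at time $t$ is *blocked* if some pair between it and $X(t)\cap B$ has already arrived.

Let $\mathcal F_t$ record the histories of $C_A,C_B,X$ up to $t$, together with the arrival times of the pairs in $C_A(t)\times C_B(t)$ other than $e$. Symbols without a cluster subscript refer to $A$. Every lemma also holds with the clusters exchanged.

**Lemma 1 (Urn representation).** In the planted run, a piece joins $X$ when it is absorbed if and only if its connecting pair ends in $X$ and it is not blocked. Otherwise none of its records ever joins $X$. Given $\mathcal P_A\vee\mathcal P_B\vee\mathcal F_{t-}$, the piece absorbed at time $t$ is blocked with probability $k(t)=1-e^{-t\Delta(t)b(t)}$, and

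$$
Z(t)=(1-r(t))Z(t-)+r(t)I,\qquad I\sim\mathrm{Bernoulli}\big(Z(t-)(1-k(t))\big). \tag{2}
$$

The loss is $D=ab+a(N-a)+b(M-b)$.

The parameters in (2) are known from $\mathcal P_A\vee\mathcal F_{t-}$. Hence $Z$ is a supermartingale given $\mathcal P_A$, whether or not we also condition on $\mathcal P_B$. Its mean decrease at a jump is $r(t)k(t)Z(t-)$.

Let $\sigma$ be the first time $t$ at which $C_A(t)\times C_B(t)$ contains an arrived pair other than $e$.

**Lemma 2 (Reduction to the planted run).** Before time $\sigma$ we have $Z_A=Z_B=1$. Moreover,

$$
g(N,M)=\int_0^\infty e^{-t}\,\mathbb E[D;\sigma>t]\,dt,
\qquad
\mathbb P(\sigma>t\mid\mathcal P_A\vee\mathcal P_B)=e^{-t(S_A(t)S_B(t)-1)}. \tag{3}
$$

## 4 THE COST OF ONE FALSE MERGE

**Theorem 3 (False-merge law).** For integers $m\ge n\ge1$, let $\delta=\max\{1-n/m,\ m^{-1/6}\}$. Then

$$
g(m,n)\ \asymp\ m^{1/3}+\frac nm\,\min\big\{n^{5/9}\delta^{1/3},\ n^{4/9}\delta^{-4/3}\big\}. \tag{4}
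$$

Table 1 lists the five regimes contained in (4).

*Table 1: Mean damage of one wrong "same" answer, for large $m$. Skipped errors count as zero.*

| Cluster sizes | Order of $g(m,n)$ |
|---|---|
| $0\le m-n\le m^{5/6}$ | $m^{1/2}$ |
| $m^{5/6}\le m-n\le m^{14/15}$ | $m^{2/9}(m-n)^{1/3}$ |
| $m^{14/15}\le m-n\le m/2$ | $m^{16/9}(m-n)^{-4/3}$ |
| $m^{12/13}\le n\le m/2$ | $n^{13/9}/m$ |
| $1\le n\le m^{12/13}$ | $m^{1/3}$ |

Reading off the table and substituting into (1) gives the following.

**Corollary 4.** We have $g(s,s)\asymp\sqrt s$, $\ g(2s,s)\asymp s^{4/9}$ and $\max_{n\le m}g(m,n)\asymp m^{8/15}$. For $K\ge2$ clusters of size $s\ge2$, the first-order risk is

$$
\Theta(\varepsilon_wKs^{7/3})+\Theta(\varepsilon_xK^2s^{5/2}).
$$

The pivot pipeline has mean cross-pair damage $(2s-1)/s$ (Gui and Shen, 2026), so random order is worse by a factor of order $\sqrt s$. The next two paragraphs explain the exponents informally.

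**Equal sizes.** Three rare events produce the damage. The wrong pair arrives before the critical time $1/s$, with probability about $s^{-1}$. The record $u$ lies in a critical component of size about $s^{2/3}$, with probability about $s^{-1/3}$. The component of $v$ has about $s^{1/3}$ records, with probability about $s^{-1/6}$. That many records can block a piece of size $s^{2/3}$, and the urn then magnifies the split to a loss of order $s^2$. The product is $\sqrt s$.

**Unequal sizes.** The larger cluster becomes critical first. With probability about $\xi$, its giant component reaches $u$ near time $(1+\xi)/m$, when the component of $u$ has about $\xi^{-2}$ records. If the giant is blocked, $X$ keeps its small share as the giant grows. It then holds about $\delta\xi^{-3}$ records of the larger cluster when the smaller one becomes critical. Choosing $\delta\xi^{-3}\approx n^{1/3}$ lets these records split the smaller cluster.

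The simulations of Gui and Shen fit $0.9s^{2/3}$ for $16\le s\le128$. This is compatible with Theorem 3, whose constants are unspecified: the ratio $s^{1/6}$ between the two laws changes only by a factor $\sqrt2$ on that range.

## 5 HORN RULES

A definite Horn theory is a set of rules $b_1\wedge\dots\wedge b_j\to h$ on binary atoms. The greedy decoder scans the atoms in uniformly random order. It skips an atom whose value follows from the rules and the accepted answers, and otherwise accepts the oracle's answer.

Fix a model as the truth. The *cone size* $c_a$ of a false atom $a$ counts the atoms that become true, including $a$, when $a$ is added to the truth and the rules are applied. Gui and Shen conjectured that, with at most $s$ premises per rule, a single false positive at $a$ has mean damage at most $C_sc_a^{1-1/s}$.

**Theorem 5 (Linear damage from a cone of size two).** There is $c>0$ such that, for all large $n$, some definite Horn theory on $n$ atoms has the following properties. Every rule has two premises. For some truth and some false atom $a$ with $c_a=2$, a single false positive at $a$ has mean damage at least $cn$.

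The order $n$ is the largest possible. The cone size is also the smallest possible: if $c_a=1$, the answers form a model and the damage is one.

## 6 DISCUSSION

Theorem 3 and the decomposition (1) give the order of the first-order risk of random-order pruning for every true partition. The damage of a false merge is not monotone in the size of the smaller entity. For Horn rules, the forward consequences of an error do not bound its cost, because later correct answers can propagate it backward. We do not identify the leading constants in (4), and our results do not cover interactions among several wrong answers.

## References

- Addario-Berry, L. and Barrett, J. (2022). Multi-source invasion percolation on the complete graph. arXiv:2208.06509.
- Addario-Berry, L., Broutin, N. and Reed, B. (2009). Critical random graphs and the structure of a minimum spanning tree. *Random Structures & Algorithms* 35.
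- Aldous, D. (1997). Brownian excursions, critical random graphs and the multiplicative coalescent. *Annals of Probability* 25.
- Bollobás, B. and Riordan, O. (2017). Exploring hypergraphs with martingales. *Random Structures & Algorithms* 50.
- DePavia, A. F., Medrano Martín del Campo, O. and Tani, E. (2023). Error-tolerant exact query learning of finite set partitions with same-cluster oracle. arXiv:2305.13402.
- Gui, Z. and Shen, W. (2026). How much does one wrong answer cost? Error propagation in constraint pruning with noisy LLM oracles. arXiv:2610.25739.
- Hoory, S., Linial, N. and Wigderson, A. (2006). Expander graphs and their applications. *Bulletin of the AMS* 43.
- Logan, A., Molloy, M. and Prałat, P. (2018). A variant of the Erdős–Rényi random graph process. arXiv:1806.10975.
- Mazumdar, A. and Saha, B. (2017). Clustering with noisy queries. arXiv:1706.07510.
- Sipser, M. and Spielman, D. (1996). Expander codes. *IEEE Transactions on Information Theory* 42.
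- Wang, J., Li, G., Kraska, T., Franklin, M. J. and Feng, J. (2013). Leveraging transitive relations for crowdsourced joins. *SIGMOD*.

## A Proofs

We first prove the urn representation and the random graph estimates. We then bound the damage inside one cluster and apply the result to both clusters. Sums over $t$ run over jump times. Once we condition on $\mathcal P_A$, every $\mathcal P_A$-measurable time is deterministic, and almost surely $S_B$ does not jump at that time.

### A.1 Urn representation and reduction

*Proof of Lemma 1.* After a pair is processed, its endpoints remain in one block or in constrained blocks. Conversely, a constraint between two blocks comes from a pair between them that was answered "different". So two distinct blocks are constrained exactly when some pair between them has arrived.

Every block other than $X$ lies in one cluster. Two blocks inside $A$ are never constrained, so no arrived pair joins them. Since merges follow arrived pairs, $X(t)\cap A\subseteq C_A(t)$, and every other component of $A$ is a block. As $C_A(t)$ is connected, each block in $C_A(t)\setminus X(t)$ has an arrived pair to $X(t)$. It is therefore excluded from $X$ permanently.

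A piece has no earlier pair to $C_A$, so it is constrained with $X$ exactly when it is blocked. This proves the joining rule. The final blocks are $X$, $A\setminus X$ and $B\setminus X$, which gives the formula for $D$.

Given both partition processes, the connecting pairs are independent, and each is uniform between the two components it joins. The endpoint in $C_A(t-)$ thus lies in $X$ with probability $Z(t-)$. Earlier changes of $X$ depend only on cross pairs in $C_A(t-)\times C_B(t-)$. The $\Delta(t)b(t)$ pairs that can block the new piece lie outside this set, so their arrival times are still independent exponentials. This proves (2). ∎

*Proof of Lemma 2.* No piece is blocked before $\sigma$, so $X=C_A\cup C_B$ until then.

In the original run, let $e$ arrive at time $\tau$. Before $\tau$ the blocks are the components, so $e$ is queried exactly when $\tau<\sigma$. If it is skipped, the loss is zero. If it is queried, the original and planted runs have the same blocks and arrived pairs at time $\tau$, and they agree afterward.

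The loss is therefore $D\mathbf 1\{\tau<\sigma\}$, with $\tau$ independent of $(D,\sigma)$. This gives the first identity. The second counts the pairs that must not have arrived. ∎

### A.2 Random graph estimates

Write $G(N,t)$ for the graph of arrived pairs on $N$ vertices. Its edge probability is $1-e^{-t}$.

**Lemma 6 (Component sizes).** Let $S(t)$ be the size of the component of a fixed vertex in $G(N,t)$, and let $0<h\le1$.

(i) $N\,\mathbb P(S(t)=j)\le t^{-1}j^{-3/2}e^{tj^2}$.

(ii) If $j\le\sqrt N$ and $|Nt-1|\le\frac12$, then $\mathbb P(S(t)=j)\gtrsim j^{-3/2}e^{-j(Nt-1)^2}$.

(iii) If $Nt<1$, then $\mathbb E S(t)^p\lesssim(1-Nt)^{1-2p}$ for $p=1,2,3$.

(iv) $\mathbb E\min\{1,hS(t)\}\lesssim\sqrt h+(Nt-1)_+$.

(v) For $t<t'$,
$$
\mathbb E\big[\min\{1,hS(t')\}\mid S(t)\big]\le S(t)\big(h+N(t'-t)\,\mathbb E\min\{1,hS(t')\}\big).
$$

*Proof.* A union bound over spanning trees gives

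$$
N\,\mathbb P(S(t)=j)\le N\tbinom{N-1}{j-1}j^{j-2}t^{j-1}e^{-tj(N-j)}\le t^{-1}\frac{j^{j-1}}{j!}(Nte^{-Nt})^je^{tj^2}.
$$

Stirling's bound and $Nte^{-Nt}\le e^{-1}$ yield (i).

Counting only tree components and using $1-e^{-t}\ge te^{-t}$ gives $\mathbb P(S(t)=j)\ge\binom{N-1}{j-1}j^{j-2}t^{j-1}e^{-tjN}$. For $j\le\sqrt N$, the binomial coefficient is at least $N^{j-1}/(2(j-1)!)$. Now (ii) follows from $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$.

The variable $S(t)$ is dominated by the total progeny $\Sigma$ of a Poisson branching process with mean $\mu=Nt$. For $\mu<1$, the first three moments of $\Sigma$ are $(1-\mu)^{-1}$, $(1-\mu)^{-3}$ and $(1+2\mu)(1-\mu)^{-5}$. This gives (iii).

For any $\mu$, the number $q=1-\mathbb Ee^{-h\Sigma}$ satisfies $1-q=e^{-h-\mu q}$. Hence $q+q^2/2\le h+\mu q$, so $q\le\sqrt{2h}+2(\mu-1)_+$. This gives (iv).

For (v), condition on the component at time $t$. The expected number of outside vertices that receive an edge from it by time $t'$ is at most $S(t)N(t'-t)$. Each brings its time-$t'$ component in the graph on the outside vertices. That component is independent of these edges, and its size is dominated by $S(t')$. Subadditivity of $x\mapsto\min\{1,hx\}$ finishes the proof. ∎

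**Known results on the largest components.** Let $\theta(\xi)$ be the positive solution of $1-\theta=e^{-(1+\xi)\theta}$. We use two published results.

- **(F1)** Fix $\gamma>0$. There are $c,C>0$ such that the following holds for $N^{-1/3}\le\xi\le3$, except with probability at most $Ce^{-c\xi^3N}$. The largest component of $G(N,(1+\xi)/N)$ has size within $\gamma\xi N$ of $\theta(\xi)N$, and every other component has size at most $\gamma\xi N/2$. This is the graph case of the supercritical tail bounds of Bollobás and Riordan (2017) for the two largest components, at deviations of order $\xi N$.
- **(F2)** For fixed $\lambda$ and edge probability $1/N+\lambda N^{-4/3}$, the second largest component size, divided by $N^{2/3}$, converges in distribution to a strictly positive limit (Aldous, 1997).

Put $\ell(t)=\min\{1,Nt-1\}$. A *scale* is a number $\eta\in\{1,\frac12,\frac14,\dots\}$ with $\eta\ge N^{-1/3}$.

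**Lemma 7 (Entry into the giant).** There is an absolute constant $\Lambda\ge1$ such that, for large $N$, some $\mathcal P_A$-measurable time $T\ge(1+N^{-1/3})/N$ has the following properties. Define

$$
x=S(T-),\qquad Q=1+\sum_{t>T}\frac{Nt\,\Delta(t)^2}{S(t)},\qquad Y=NT(x+Q),\qquad \mathcal E_\eta=\{\eta/2<\ell(T)\le\eta\}.
$$

(a) $S(t)\asymp\ell(t)N$ for all $t\ge T$.

(b) For each scale, $\mathbb P(\mathcal E_\eta)\lesssim\eta$ and $\mathbb E[Y^2;\mathcal E_\eta]\lesssim\eta^{-3}$. Hence $\mathbb E[Y;\mathcal E_\eta]\lesssim\eta^{-1}$ and $\mathbb EY\lesssim N^{1/3}$.

(c) There is an event $\mathcal W\in\mathcal P_A$ with $\mathbb P(\mathcal W)\gtrsim N^{-1/3}$ on which $Q\le\Lambda N^{2/3}$, and $S$ jumps by at least $N^{2/3}/\Lambda$ at a time $T'>T$ with $\ell(T')\le\Lambda N^{-1/3}$.

(d) For $N^{-1/6}\le\xi\le1/(2\Lambda)$, the event
$$
\mathcal V_\xi=\{\xi<\ell(T)\le\Lambda\xi,\ \ x\ge\xi^{-2},\ \ Y\le\Lambda\xi^{-2}\}
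$$
has probability $\gtrsim\xi$.

*Proof.* *Construction and (a).* On $(0,3]$ we have $\theta(\xi)\asymp\xi$ and $1-(1+\xi)(1-\theta(\xi))\asymp\xi$. Also $\theta(3)>0.97$. We can therefore fix $\gamma\in(0,0.01)$ such that, on this interval, $\theta(\xi)\ge2\gamma\xi$ and

$$
(1+(1+\gamma)\xi)\,(1-\theta(\xi)+\gamma\xi)\le1-\gamma\xi. \tag{5}
$$

Let $\xi_i=3(1+\gamma)^i$ and $t_i=(1+\xi_i)/N$, for the integers $i$ with $\xi_i\ge N^{-1/3}$. Call $i\le0$ *typical* if the conclusion of (F1) holds at $t_i$.

If $0$ is typical, let $T_0$ be the earliest $t_i$ such that $i,\dots,0$ are all typical. Otherwise, let $T_0$ be the first $t_i$ with $i\ge1$ at which the graph is connected. Summing (F1) over the grid gives

$$
\mathbb P(\ell(T_0)>\eta/2)\lesssim e^{-c\eta^3N}\qquad(0<\eta\le1). \tag{6}
$$

For $t\ge T_0$, let $L(t)$ be the component containing the largest component at time $T_0$. The largest components at consecutive typical indices are nested, because $\gamma\xi_iN>\gamma\xi_{i+1}N/2$. Thus $|L(t)|\asymp\ell(t)N$. Let $T$ be the first time $t\ge T_0$ with $u\in L(t)$. This proves (a).

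The definitions of $T_0$ and $L$ do not use vertex labels. In the estimates below we may therefore take $u$ uniform and independent of the graph process.

*Pieces absorbed by $L$.* If $T_0\le t_i$, let $V_i$ be the sum of the cubes of the jumps of $|L|$ in $(t_i,t_{i+1}]$. Otherwise put $V_i=0$. We claim that

$$
\mathbb EV_i\lesssim N\xi_i^{-3}e^{-\xi_i/2}. \tag{7}
$$

For $i\le0$, condition on $i$ being typical with largest component $U$. The absorbed pieces are disjoint connected subsets of the time-$t_{i+1}$ graph outside $U$. So $V_i$ is at most the sum of the cubes of that graph's component sizes.

Outside $U$, the conditioning says only that all components at time $t_i$ are small. This is a decreasing event, so by Harris's inequality we may drop it. By (5), $(N-|U|)t_{i+1}\le1-\gamma\xi_i$. Lemma 6(iii) with $p=2$ now gives (7).

For $i\ge1$, we have $V_i=0$ unless $0$ is typical. Condition in the same way on the largest component $U$ at $t_0$, where $|U|\ge0.9N$. The absorbed pieces use only outside vertices with no edge to $U$ by time $t_i$. Each outside vertex has this property independently, with probability at most $p_i=e^{-0.9(\xi_i-3)}$.

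Components on these vertices at time $t_{i+1}$ are dominated by a Poisson branching process of mean $0.1(1+\xi_{i+1})p_i\le\frac12$. Hence $\mathbb EV_i\lesssim Np_i$, which proves (7).

*Part (b).* Given the graph process, $\mathcal E_\eta$ has probability $\lesssim\eta$. Indeed, for $\eta<1$ it requires $u\in L((1+\eta)/N)$. Next,

$$
Y\le2NTx+\sum_{t>T}\frac{(Nt)^2\Delta(t)^2}{S(t)}.
$$

The jumps of $|L|$ in $(t_i,t_{i+1}]$ sum to $O(\ell(t_i)N)$. By Cauchy–Schwarz, their squares sum to $O(\sqrt{\ell(t_i)NV_i})$. On $\mathcal E_\eta$, the last sum is therefore at most a constant times

$$
\sum_{i:\ \xi_{i+1}>\eta/2}(1+\xi_i)^2\sqrt{\frac{V_i}{\ell(t_i)N}}.
$$

This expression does not depend on $u$, and by (7) its $L^2$ norm is $O(\eta^{-2})$. It contributes $O(\eta\cdot\eta^{-4})$ to $\mathbb E[Y^2;\mathcal E_\eta]$.

It remains to bound $\mathbb E[(NTx)^2;\mathcal E_\eta]$. There are three cases.

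- If $T>T_0$, then $x$ is the size of the piece absorbed by $L$ that contains $u$. A piece of size $j$ contains $u$ with probability $j/N$. The contribution is at most $\sum_{i:\,\xi_{i+1}>\eta/2}(1+\xi_{i+1})^2\,\mathbb EV_i/N\lesssim\eta^{-3}$.
- If $T=T_0$ and $0$ is typical, then $NTx\lesssim\eta N$. By (6), the contribution is $\lesssim\eta^3N^2e^{-c\eta^3N}\lesssim\eta^{-3}$.
- The event that $0$ is atypical has probability $O(e^{-cN})$. On it, $T$ is at most $t_1$ plus twice the last arrival time. The fourth moment of $NTx$ on this event is at most polynomial in $N$, so Cauchy–Schwarz gives a contribution $O(1)$.

*Part (c).* Define $t$ by $1-e^{-t}=1/N+\lambda N^{-4/3}$. By (6), a large constant $\lambda$ gives $\mathbb P(T_0\le t)\ge0.9$. By (F2), there is $c_1>0$ such that, with probability at least $0.9$, two components at time $t$ have size at least $c_1N^{2/3}$. When both events occur, $|L|$ later makes a jump of at least that size.

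By (7), the expected number of such jumps after time $(1+\Lambda N^{-1/3})/N$ is $O((c_1\Lambda)^{-3})$. This is below $0.1$ for large $\Lambda$. Hence, with probability at least $0.7$, we have $T_0\le t$ and such a jump occurs between $t$ and that time.

Given this, $u\in L(t)$ with probability $\gtrsim N^{-1/3}$. Finally, (b) gives $\mathbb P(Q>\Lambda N^{2/3})\lesssim\Lambda^{-2}N^{-1/3}$. Taking $\Lambda$ large proves (c).

*Part (d).* By Lemma 6(ii), $S((1+\xi)/N)$ lies in $[\xi^{-2},2\xi^{-2}]$ with probability $\gtrsim\xi$. Since $\xi^3N\ge\sqrt N$, part (a) then forces $\ell(T)>\xi$, and so $x\ge\xi^{-2}$. By (b),

$$
\mathbb P(x\ge\xi^{-2},\ \ell(T)>\Lambda\xi)\lesssim\xi\Lambda^{-3},\qquad
\mathbb P(Y>\Lambda\xi^{-2},\ \ell(T)>\xi)\lesssim\xi\Lambda^{-2}.
$$

Taking $\Lambda$ large proves (d). ∎

### A.3 Damage inside one cluster

Throughout this subsection, $N$ is large and $M\le N^2$. Either cluster may be the larger one. Write $\mathbb E_U=\mathbb E[\,\cdot\mid\mathcal P_A\vee\mathcal F_U]$.

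The next lemma controls the interaction between the clusters. While $X$ holds a fixed share of the giant in $A$, it blocks large pieces of $B$, so $b(t)$ grows by only a constant factor in expectation.

**Lemma 8 (Stability).** Let $U\ge T$ be $\mathcal P_A$-measurable, let $0<z\le\frac12$, and let $\rho=\inf\{t\ge U:Z(t)<z\}$, possibly infinite. There is $C_z$, depending only on $z$, such that

$$
\mathbb E_U\,b(\rho)\le C_zb(U),\qquad
\mathbb E_U\sum_{U<t\le\rho}r(t)k(t)\le C_z\frac{Q\,b(U)}N. \tag{8}
$$

Consequently,

$$
\mathbb E_U[a(N-a)]\lesssim N^2\big(1-Z(U)+\min\{1,Qb(U)/N\}\big). \tag{9}
$$

If $M\le N$, the same bound holds for $\mathbb E_UD$.

*Proof.* For $U\le t<\rho$, Lemma 7(a) gives $ta(t)\ge h(t):=cz(Nt-1)$, with $c>0$ absolute.

Given $\mathcal P_A\vee\mathcal F_t$, the graph on $B\setminus C_B(t)$ is $G(M',t)$, where $M'=M-S_B(t)$. Let $S'$ be the component size of a fixed vertex in that graph. Then $b$ jumps by $j$ at rate $b(t)M'\,\mathbb P(S'=j)\,e^{-tja(t)}$.

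Apply Lemma 6(i) when $j\le h(t)/(2t)$. Every larger $j$ satisfies $j\ge j_0:=czN^{2/3}/4$, because $Nt-1\ge N^{-1/3}$. Hence the drift of $b$ is at most $b(t)\Gamma(t)$, where

$$
\Gamma(t)=N\sum_{j\ge1}j^{-1/2}e^{-jh(t)/2}+M\sum_{j\ge j_0}je^{-jh(t)}.
$$

Integrating term by term and using $M\le N^2$,

$$
\int_T^\infty\Gamma(t)\,dt\le\frac2{cz}\sum_{j\ge1}j^{-3/2}+\frac M{czN}\sum_{j\ge j_0}e^{-czjN^{-1/3}}=O_z(1).
$$

The process $b(t)\exp(-\int_U^t\Gamma)$, stopped at $\rho$, is a supermartingale. This gives the first bound in (8). The second follows because $r(t)k(t)\le t\Delta(t)^2b(t)/S(t)$, so the sum is at most $Qb(\rho)/N$.

Now take $z=\frac12$. By (2) and (8),

$$
\mathbb E_U[1-Z(\rho)]\le1-Z(U)+CQb(U)/N.
$$

Both $1-Z(\infty)$ and $\mathbf 1\{\rho<\infty\}$ are at most $2(1-Z(\rho))$. Since $a(N-a)\le N^2(1-Z(\infty))\le N^2$, we obtain (9).

If $M\le N$, use also $D\le2N^2$, $Q\ge1$ and

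$$
D\le a(N-a)+2Nb,\qquad b\le b(\rho)+N\mathbf 1\{\rho<\infty\}.\qquad∎
$$

Define

$$
w=\frac{x+Q}{S(T)},\qquad y=T\,S(T)\,b(T),\qquad J=\mathbf 1\{Z(T)<1\}+\min\{1,y\}.
$$

**Lemma 9 (Upper bounds for one cluster).** Let $F=a(N-a)$. If $M\le N$, we may instead take $F=D-b(M-b)\mathbf 1\{Z(T)<\frac12\}$. In either case:

(i) $\mathbb E_{T-}F\lesssim N^2w\,\mathbb E_{T-}J$.

(ii) $\displaystyle \mathbb EF\lesssim N\sum_\eta\eta^{-2}\,\mathbb E\min\{1,\eta S_B((1+\eta)/N)\}$, where the sum is over scales.

(iii) For every random variable $F'$ with $0\le F'\le F$,
$$
\int_0^\infty e^{-t}\,\mathbb E[F';\sigma>t]\,dt\le2\,\mathbb E[\min\{\sigma,1/N\}F']+O(N^{1/3}).
$$

*Proof.* (i) If $Z(T)<\frac12$, then $F\le2N^2Z(\infty)$, so $\mathbb E_TF\le2N^2Z(T)$. If $Z(T)\ge\frac12$, apply Lemma 8 at $T$.

The piece absorbed at $T$, if there is one, lies wholly inside or wholly outside $X$. Thus $\min\{Z(T),1-Z(T)\}\le w\mathbf 1\{Z(T)<1\}$. Also $Qb(T)/N\le wy$. Together these give

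$$
\mathbb E_TF\lesssim N^2\Big(w\mathbf 1\{Z(T)<1\}+\mathbf 1\{Z(T)\ge\tfrac12\}\min\{1,wy\}\Big).
$$

If $x\ge S(T)/2$, then $w\ge\frac12$ and $\min\{1,wy\}\le2w\min\{1,y\}$. Otherwise $Z(T)\ge\frac12$ requires the piece at $T$ to be unblocked, which has conditional probability at most $e^{-y/2}$. Since $ye^{-y/2}\le\min\{1,y\}$, part (i) follows.

(ii) The event $Z(T)<1$ implies $\sigma\le T$. By (3),

$$
\mathbb E[J\mid\mathcal P_A\vee\mathcal P_B]\le2\min\{1,TS_A(T)S_B(T)\}. \tag{10}
$$

On $\mathcal E_\eta$ with $\eta<1$, we have $T\le(1+\eta)/N$ and $TS_A(T)\lesssim\eta$. For $\eta=1$, use $J\le2$. Finally, Lemma 7 gives $N^2\,\mathbb E[w;\mathcal E_\eta]\lesssim N\eta^{-2}$. Sum over scales, using the independence of $\mathcal P_A$ and $\mathcal P_B$.

(iii) The times $t\le2/N$ contribute at most the first term. The times $2/N<t<T$ contribute at most $\mathbb E[TF;\mathcal E_1]$. By (i), this is $\lesssim\mathbb E[Y;\mathcal E_1]\lesssim1$.

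For $t\ge\max\{T,2/N\}$ we have $S_A(t)\gtrsim N$. On $\{\sigma>t\}$ we also have $Z(t)=1$ and $b(t)=S_B(t)$. Lemma 8 and (3) then give, for $t\ge2/N$,

$$
e^{-t}\,\mathbb E[F;\sigma>t\ge T]\lesssim N\,\mathbb E\big[QS_B(t)e^{-cNtS_B(t)}\big]\lesssim N^{4/3}e^{-cNt/2},
$$

where we used $\mathbb EQ\lesssim N^{1/3}$. The integral over $t$ is $O(N^{1/3})$. ∎

**Lemma 10 (A blocked critical piece splits the cluster).** There is an absolute $\kappa>0$ such that, on $\mathcal W\cap\{Z(T'-)=1,\ b(T')\le\kappa N^{1/3}\}$,

$$
\mathbb E_{T'-}[a(N-a)]\gtrsim N^{5/3}\,b(T').
$$

*Proof.* The piece at $T'$ is blocked with probability $\gtrsim N^{-1/3}b(T')$. Put $\phi(z)=z(1-z)$. It suffices to show that $\mathbb E_{T'}\phi(Z(\infty))\gtrsim1$ when the piece is blocked.

By Lemma 7(a), $1-r(t)\gtrsim1$ for all $t>T$. On $\mathcal W$ we also have $r(T')\gtrsim1$ and $\sum_{t>T}r(t)^2\le Q/S(T)\lesssim1$. Set $\Pi(t)=\prod_{t'>t}(1-r(t')^2)$. After blocking, $Z(T')=1-r(T')$, so $\Pi(T')\phi(Z(T'))\ge c_2$ for an absolute $c_2\in(0,1)$.

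With $k=0$, the step (2) multiplies the mean of $\phi(Z)$ by $1-r^2$. Blocking changes $Z$ by at most $r$, and $\phi$ is 1-Lipschitz. Hence

$$
\Pi(t)\phi(Z(t))+\sum_{T'<t'\le t}r(t')k(t')
$$

is a submartingale. Apply Lemma 8 with $U=T'$ and $z=c_2/3$. Optional stopping gives

$$
\mathbb E_{T'}[\Pi(\rho)\phi(Z(\rho))]\ge c_2-C_z\Lambda\kappa.
$$

The variable on the left is at most $z$ if $\rho<\infty$, and equals $\phi(Z(\infty))$ otherwise. Choosing $\kappa\le1$ with $C_z\Lambda\kappa\le c_2/3$ yields $\mathbb E_{T'}\phi(Z(\infty))\ge c_2/3$. ∎

### A.4 The upper bound in Theorem 3

From now on, $|A|=m\ge n=|B|$. Since $g$ is positive and finite, we may assume that $m$ is large. Let

$$
\mathcal R=\{Z_A(T_A)<\tfrac12\},\qquad F_B=b(n-b),\qquad F_A=D-F_B\mathbf 1_{\mathcal R}.
$$

We bound the contributions of $F_A$ and $F_B\mathbf 1_{\mathcal R}$ to the integral in (3).

The right side of (4) is $\gtrsim m^{1/3}/\delta$. This is clear if $\delta\ge\frac12$. Otherwise it follows from $n\ge m/2$ and $\delta\ge m^{-1/6}$. So any contribution of order $m^{1/3}/\delta$ is acceptable.

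*Step 1 (the larger cluster).* By Lemma 6(iv), the expectation in Lemma 9(ii) is $O(\sqrt\eta)$, so $\mathbb EF_A\lesssim m^{3/2}$.

If $\delta=1-n/m$, that expectation is also $O(\eta/\delta)$. This follows from Lemma 6(iii) for $\eta\le\delta/2$, and is trivial for larger $\eta$. For either value of $\delta$, we get $\mathbb EF_A\lesssim m^{4/3}/\delta$. By Lemma 9(iii), $F_A$ contributes $O(m^{1/3}/\delta)$.

*Step 2 (two simple cases for the smaller cluster).* Suppose that $m>n^2$. On $\mathcal R$ we have $\sigma\le T_A$. So $F_B\mathbf 1_{\mathcal R}$ contributes at most $n^2\,\mathbb ET_A\le\mathbb EY_A\lesssim m^{1/3}$.

Suppose next that $1-n/m\le m^{-1/6}$. Then $m(1+\eta)/n-1\lesssim\sqrt\eta$ for every scale $\eta$ of $B$. Lemma 9 for $B$ and Lemma 6(iv) bound the contribution by $O(\sqrt m)=O(m^{1/3}/\delta)$.

We may now assume that $m\le n^2$ and $\delta=1-n/m>m^{-1/6}$. Put $\omega=\min\{\sigma,1/n\}$. By Lemma 9(iii), it remains to bound $\mathbb E[\omega F_B;\mathcal R]$.

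*Step 3 (reduction to the entry time of $B$).* Let $\mathcal R'=\mathcal R\cup\{T_A>T_B\}$. We claim that

$$
\mathbb E[\omega F_B;\mathcal R']\lesssim n^2\,\mathbb E[\omega\,w_BJ_B;\mathcal R']. \tag{11}
$$

The weight $\omega$ is known before $T_B$. The event $\mathcal R'$ depends on $\mathcal P_A$, however, so Lemma 9(i) does not apply to it directly.

Choose an absolute $c_3>0$ with $S_A(T_A)\ge2c_3m^{2/3}$, and let $\mathcal G=\{a(T_B)<c_3m^{2/3}\}$. Then $\mathcal G\subseteq\mathcal R'$ and $\mathcal G\in\mathcal P_B\vee\mathcal F_{T_B-}$. Lemma 9(i) for $B$ gives the required bound on $\mathcal G$.

The event $\mathcal R'\setminus\mathcal G$ belongs to $\mathcal P_A\vee\mathcal P_B\vee\mathcal F_{T_B-}$. On it, $y_B\gtrsim n^{1/3}$, so $J_B\ge1$. Given this σ-field, the mean of $Z_B(T_B)$ is at most $2w_B+e^{-y_B/2}$. This is trivial if $x_B\ge S_B(T_B)/2$, and follows from (2) otherwise.

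Now $F_B\le n^2Z_B(\infty)$, the process $Z_B$ is a supermartingale, and $w_B\ge1/n$. So the conditional mean of $F_B$ is $O(n^2w_B)$ on $\mathcal R'\setminus\mathcal G$. This proves (11).

On $\mathcal E^B_\eta$ we have $n^2w_B\lesssim nY_B/\eta$. Since $\omega J_B\le2/n$, the scales $\eta>\delta/2$ contribute $\lesssim\sum_{\eta>\delta/2}\eta^{-2}\lesssim m^{1/3}$ to (11).

*Step 4 (averaging over $A$).* Fix a scale $\eta\le\delta/2$ of $B$, and work on $\mathcal E^B_\eta$. Then $T_BS_B(T_B)\lesssim\eta$ and $\delta\le\ell_A(T_B)\lesssim\delta$. Put

$$
t^-=(1+\delta/2)/m,\qquad \nu=S_B(t^-).
$$

Condition on both partition processes, and let $\xi$ be the scale for which $\mathcal E^A_\xi$ holds. On $\mathcal R'$ we have $\omega\le T_A$.

If $T_A>T_B$, then $\xi\ge\delta$, and (10) bounds the conditional mean of $J_B$ by $O(\eta x_A)$.

Suppose that $T_A\le T_B$. The event $Z_B(T_B)<1$ requires a blocked piece of $B$. Such a piece occurs by time $T_A$ with probability at most $T_Ax_AS_B(T_A)$.

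On $\mathcal R$ we have $a(T_A)\le x_A$. Given also $\mathcal F_{T_A}$, the supermartingale property bounds the mean of $a(T_B)$ by

$$
x_A\,\frac{S_A(T_B)}{S_A(T_A)}\lesssim\frac{x_A\delta}{\xi}.
$$

Both the probability of blocking a piece of $B$ in $(T_A,T_B]$ and the mean of $y_B$ are at most $T_BS_B(T_B)$ times this quantity. Therefore

$$
\mathbb E[J_B\mathbf 1_{\mathcal R'}\mid\mathcal P_A\vee\mathcal P_B]\lesssim T_Ax_AS_B(T_A)+\mathbb P(\mathcal R\mid\mathcal P_A\vee\mathcal P_B)\min\{1,\eta\delta x_A/\xi\}. \tag{12}
$$

For $\xi>\delta/2$, both cases give the bound $O(\eta x_A)$. Multiplying by $T_A$ and using Lemma 7(b), these scales contribute $O(\eta/(m\delta))$ in total.

For $\xi\le\delta/2$, we have $T_A\le t^-<1/n$. By (3), the probability of $\mathcal R$ in (12) is $\lesssim\min\{1,\xi\nu\}$. Multiplying (12) by $T_A\le2/m$ and averaging over $\mathcal P_A$, these scales contribute at most a constant times

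$$
\frac1m\Big(m^{-2/3}\nu+\sum_\xi\min\{1,\xi\nu\}\min\{\xi,\eta\delta\xi^{-2}\}\Big).
$$

Split the sum at $\xi=(\eta\delta)^{1/3}$, and bound its first factor by either $1$ or $\xi\nu$. We obtain, on $\mathcal E_\eta^B$,

$$
\mathbb E[\omega J_B\mathbf 1_{\mathcal R'}\mid\mathcal P_B]\lesssim\frac1m\Big(\frac\eta\delta+m^{-2/3}\nu+\min\{(\eta\delta)^{1/3},(\eta\delta)^{2/3}\nu\}\Big). \tag{13}
$$

*Step 5 (averaging over $B$).* Let $t'=(1+\eta)/n$. On $\mathcal E^B_\eta$ we have $\eta^2S_B(t')\gtrsim\eta^3n\ge1$. Also $n(t'-t^-)\lesssim\delta$. Lemma 6(iv) and (v), with $h=\eta^2$, give $\mathbb P(\mathcal E^B_\eta\mid\nu)\lesssim\nu\delta\eta$.

Since $nt^-\le1-\delta/2$, Lemma 6(iii) gives $\mathbb E[\nu^2;\mathcal E^B_\eta]\lesssim\eta\delta^{-4}$. By Cauchy–Schwarz and Lemma 7(b),

$$
\mathbb E[Y_B;\mathcal E^B_\eta]\lesssim\eta^{-1},\qquad \mathbb E[Y_B\nu;\mathcal E^B_\eta]\lesssim\eta^{-1}\delta^{-2}.
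$$

Multiply (13) by $nY_B/\eta$ and take expectations, noting that $m^{-2/3}\delta^{-2}\le\eta/\delta$. The scale $\eta$ contributes to (11) at most a constant times

$$
\frac nm\,\eta^{-2}\Big(\frac\eta\delta+\min\{\eta^{1/3}\delta^{1/3},\ \eta^{2/3}\delta^{-4/3}\}\Big).
$$

These terms decrease geometrically as $\eta$ doubles. Their sum over $\eta\ge n^{-1/3}$ is therefore

$$
\lesssim\frac{m^{1/3}}\delta+\frac nm\min\{n^{5/9}\delta^{1/3},\ n^{4/9}\delta^{-4/3}\}.
$$

This proves the upper bound. ∎

### A.5 The lower bound in Theorem 3

By (3), $g(m,n)\gtrsim m^{-1}\,\mathbb E[D;\sigma>1/m]$.

*Step 1 (splitting the larger cluster).* Condition on both partition processes, with $\mathcal W_A$ holding and $S_B(T_A')\le\kappa m^{1/3}$. With probability $\gtrsim1$, no pair of $C_A(T'_A-)\times C_B(T'_A)$ other than $e$ has arrived by $T_A'$. In that case $\sigma>1/m$, $Z_A(T_A'-)=1$ and $b(T_A')=S_B(T_A')$.

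Lemma 10 and $\mathbb P(\mathcal W_A)\gtrsim m^{-1/3}$ give

$$
g(m,n)\gtrsim m^{1/3}\inf_{1\le mt\le1+\Lambda m^{-1/3}}\mathbb E\big[S_B(t);\ S_B(t)\le\kappa m^{1/3}\big].
$$

The expectation is at least $\mathbb P(S_B(t)=1)\ge e^{-2}$. So $g(m,n)\gtrsim m^{1/3}$ always, which suffices when $m>n^2$.

Assume that $m\le n^2$, and let $C_1\ge1$ be the absolute constant chosen below. If $1-n/m<C_1n^{-1/6}$, then $n\asymp m$ and $|nt-1|=O(m^{-1/6})$. By Lemma 6(ii), the expectation is

$$
\gtrsim\sum_{j\le\kappa m^{1/3}}j^{-1/2}\asymp m^{1/6}.
$$

Thus $g(m,n)\gtrsim\sqrt m$, as required in this range.

*Step 2 (choosing the partition processes).* It remains to treat $m\le n^2$ with $\delta=1-n/m\ge C_1n^{-1/6}$. For a small absolute constant $\zeta\in(0,1)$, chosen in Step 4, define $\xi$ by

$$
\delta\xi^{-3}=\zeta n^{1/3}.
$$

Take $C_1=(2\Lambda)^{3/2}\zeta^{-1/2}$. Then

$$
m^{-1/6}\le\xi\le\frac\delta{2\Lambda},\qquad \xi^{-2}n^{-1/3}=\frac{\zeta\xi}\delta\le\zeta. \tag{14}
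$$

Until $\zeta$ is fixed, no implied constant depends on it.

Let $\nu_0=S_B(1/m)$ and $t'=(1+\Lambda n^{-1/3})/n$. On $\mathcal W_B$ we have $S_B(t')\gtrsim n^{2/3}$. Lemma 6(iv) and (v), with $h=n^{-2/3}$, give $\mathbb P(\mathcal W_B\mid\nu_0)\lesssim\nu_0\delta n^{-1/3}$.

Lemma 6(iv) also gives $\mathbb E[\nu_0;\nu_0<j]\lesssim\sqrt j$ for every real $j>0$. Hence

$$
\mathbb P(\mathcal W_B,\ \nu_0<c_4\delta^{-2})\lesssim\sqrt{c_4}\,n^{-1/3}.
$$

For a small absolute $c_4>0$, the event $\mathcal W_B\cap\{\nu_0\ge c_4\delta^{-2}\}$ therefore has probability $\gtrsim n^{-1/3}$.

Intersect this event with $\mathcal V_\xi$ for $A$. The intersection has probability $\gtrsim\xi n^{-1/3}$. Condition on partition processes in it, and write $T'=T_B'$. Then

$$
\frac1m<T_A<\frac1n<T',\qquad S_A(T_A)\asymp\xi m,\qquad S_A(T')\asymp\delta m,\qquad S_B(T')\asymp n^{2/3}.
$$

Also $x_A\asymp\xi^{-2}$ and $Q_A\le\Lambda x_A$.

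*Step 3 (blocking the giant of $A$).* By (14), $T_Ax_AS_B(T_A)\lesssim1$. So with probability $\gtrsim1$, no pair of $C_A(T_A-)\times C_B(T_A)$ other than $e$ has arrived by $T_A$. Then $\sigma>1/m$, $Z_A(T_A-)=Z_B(T_A)=1$ and $b(T_A)\ge c_4\delta^{-2}$.

The piece at $T_A$ has size $\asymp\xi m$, because $\xi^3m\ge\sqrt m$. It is therefore blocked with conditional probability $\gtrsim\min\{1,\xi\delta^{-2}\}$. Condition on both events. Now

$$
Z_A(T_A)=z_0:=x_A/S_A(T_A),\qquad z_0S_A(T')\asymp\delta\xi^{-3}=\zeta n^{1/3}.
$$

*Step 4 (growth until $B$ is critical).* At the jumps of $S_A$ in $(T_A,T']$, we have $rk\le t\Delta^2S_B(T')/S_A(t)$. These bounds are deterministic under our conditioning. By (14), they sum to at most $Q_AS_B(T')/m\lesssim\zeta$. For small $\zeta$, (2) therefore gives

$$
z_0/2\le\mathbb EZ_A(T')\le z_0.
$$

Each jump raises $\mathbb EZ_A^2$ by at most $r^2z_0$, and $\sum r^2\le Q_A/S_A(T_A)\le\Lambda z_0$. Thus $\mathbb EZ_A(T')^2\le(1+\Lambda)z_0^2$. By the Paley–Zygmund inequality,

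$$
\mathbb P(Z_A(T')\ge z_0/4)\ge\frac1{16(1+\Lambda)}.
$$

We also have $\mathbb Ea(T')\lesssim\zeta n^{1/3}$, so $\mathbb P(a(T')>\kappa n^{1/3})\lesssim\zeta$. The probability that a piece of $B$ is blocked in $(T_A,T')$ is at most $T'S_B(T')\,\mathbb Ea(T')\lesssim\zeta$.

Fix $\zeta$ so small that these two probabilities sum to at most $1/(32(1+\Lambda))$. With conditional probability $\gtrsim1$, we then have

$$
Z_B(T'-)=1,\qquad n^{1/3}\lesssim a(T')\le\kappa n^{1/3}. \tag{15}
$$

*Step 5 (splitting the smaller cluster).* Remove the conditioning. The event that $\mathcal W_B$, $\{\sigma>1/m\}$ and (15) all hold has probability

$$
\gtrsim n^{-1/3}\,\xi\min\{1,\xi\delta^{-2}\}.
$$

This event belongs to $\mathcal P_B\vee\mathcal F_{T'-}$. On it, Lemma 10 for $B$ gives conditional mean loss $\gtrsim n^2$. Since $\xi\asymp\delta^{1/3}n^{-1/9}$,

$$
g(m,n)\gtrsim\frac{n^{5/3}}m\min\{\xi,\xi^2\delta^{-2}\}\asymp\frac nm\min\{n^{5/9}\delta^{1/3},\ n^{4/9}\delta^{-4/3}\}.
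$$

Together with Step 1, this completes the proof of Theorem 3. ∎

### A.6 Horn rules

*Proof of Theorem 5.* Write $\partial U$ for the set of edges leaving a vertex set $U$. There is $\alpha\in(0,\frac12]$ such that, for all large $N$, some simple 4-regular graph on $N$ vertices satisfies

$$
|\partial U|\ge\tfrac32|U|\qquad\text{whenever }|U|\le\alpha N. \tag{16}
$$

Indeed, almost every 4-regular graph has this property (Hoory et al., 2006, Theorem 4.16).

*The theory.* Take $N=n-2$. The atoms are the vertices and two further atoms $a,a'$. For each vertex $p$ and each two distinct neighbors $q,q'$ of $p$, include the rule $q\wedge q'\to p$. Add the rule $a\wedge d\to a'$, for a vertex $d$ chosen below.

In the truth, all vertices are true and $a,a'$ are false. This is a model, and $c_a=2$.

*Early answers imply little.* Generate the order by independent uniform times in $[0,1]$. Let $P$ be the set of vertices that arrive by time $\alpha/8$, and let $\bar P$ be its closure under the vertex rules. For large $N$, we have $|P|\le\alpha N/4$ with probability at least $\frac23$. In that case $|\partial P|\le\alpha N$.

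Build $\bar P$ one vertex at a time. Each added vertex has at least two of its four neighbors in the current set, so the edge boundary never grows. By (16), the set cannot reach size $\lfloor\alpha N\rfloor$. Thus $|\bar P|\le N/2$. By averaging, we can fix a vertex $d$ with $\mathbb P(d\notin\bar P)\ge\frac13$.

*The error is accepted.* With probability at least $\frac13(\alpha/8)^2$, we have $d\notin\bar P$ and both $a,a'$ arrive by time $\alpha/8$. Then $\bar P\cup\{a\}$ is a model agreeing with every answer up to that time. Each of these answers is therefore accepted or already implied. The output has $a$ true and $a'$ false, so it has $d$ false.

*The damage is linear.* On this event, the set $U$ of vertices that are false in the output is nonempty. The output satisfies the vertex rules, so each vertex of $U$ has at most one neighbor outside $U$. Hence $|\partial U|\le|U|$, and (16) forces $|U|>\alpha N$. Every atom of $U$ is wrong, so the mean damage is at least $\alpha^3(n-2)/192$. ∎
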